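# Kernel Belief Propagation with Normalized Kernels: Second-Order Constant Time Updates and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the accuracy of constant time message updates in kernel belief propagation. Suppose the training features have norm at most one and are reproduced to within $\epsilon$ by $\ell$ of the training points. Song et al. (2011) bound the Hilbert–Schmidt error of their update by $2\epsilon(\lambda^{-1}+\lambda^{-3/2})$, where $\lambda$ is the regularization parameter. For $\epsilon\le\lambda$, we reduce the error to $\epsilon/\sqrt\lambda$ with the same order of preprocessing and update cost. For normalized kernels, such as the Gaussian, we construct an update with error at most $\sqrt2\,\epsilon^2/\lambda$. It needs no further assumption on the spectrum, and after polynomial time preprocessing it costs $O(d\ell^4)$ for $d\ge2$ incoming messages. For fixed $d$, we show that $\Theta(\ell^{\min\{d,3\}})$ products of linear functionals of the messages are necessary and sufficient for second-order accuracy in the worst case. For normalized kernels and $\epsilon^2\le\lambda\le1$, we also determine the optimal worst-case error, up to absolute constants, in a range of budgets on each side of this threshold.

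## 1 Introduction

Kernel belief propagation (Song et al., 2011) performs inference in pairwise graphical models whose variables may be continuous, non-Gaussian or structured. A message is a function in a reproducing kernel Hilbert space (RKHS). It is updated by applying a conditional embedding operator, learned from $m$ training pairs, to the tensor product of the $d$ incoming messages. An exact update is quadratic in $m$, and a loopy graph requires many updates. Song et al. therefore project the features onto the span of $\ell$ training points. Each update then costs $O(d\ell^2)$, and their guarantee for the resulting operator is

$$\|\widehat{\mathcal U}-\widetilde{\mathcal U}\|_{HS}\le 2\epsilon\,(\lambda^{-1}+\lambda^{-3/2}),\tag{1}$$

where $\epsilon$ is the largest feature residual.

Our first contribution is a more accurate update at the same cost. For $\epsilon^2\le\lambda\le1$, the worst-case error of $\widetilde{\mathcal U}$ turns out to be of order exactly $\epsilon/\lambda$, so further progress requires a different operator. A small modification has error at most $\epsilon/\sqrt\lambda$ whenever $\epsilon\le\lambda$. This includes every case in which (1) is informative.

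Later work has developed the projection approach considerably, giving statistical guarantees (Rudi et al., 2015; El Ahmad et al., 2024) and further Hilbert–Schmidt bounds (Multerer et al., 2026). The two-sided estimators in this line of work have the form of $\widetilde{\mathcal U}$, and their worst-case distance from the exact operator is therefore first order in the residual.

Our second and main contribution is a constant time update whose error is *quadratic* in the residual. For normalized kernels, the hypothesis behind (1) suffices for error $\sqrt2\,\epsilon^2/\lambda$ at cost $O(d\ell^4)$. Selecting more training points does not give such a guarantee, since the residual may remain of order $\epsilon$ until almost the whole sample has been selected. Expanding the update in a basis of the message space takes $\ell^{d+1}$ coefficients. In our update the exponent of $\ell$ stays bounded as the degree grows.

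Our third contribution is a set of matching lower bounds, again for normalized kernels. With $\epsilon^2\le\lambda\le1$, we find the best worst-case error of an update made of $R$ products, both for $3\ell\le R\le\ell(\ell-1)/4$ and for $R$ above the size of our second-order construction by a factor of three. No finite budget improves on second order. For fixed $d\ge3$, second order requires $\Omega(\ell^3)$ products, and it requires $\Omega(\ell^4)$ gates in any arithmetic circuit.

All results concern the error of one update relative to exact empirical kernel BP. They make no assumption on the distribution of the sample.

## 2 Markov Random Fields And Kernel Belief Propagation

Fix a directed edge $t\to s$ of a pairwise Markov random field, and let $d\ge2$ be the number of neighbors of $t$ other than $s$. Given incoming messages $f_1,\dots,f_d$, kernel BP estimates the function $x_s\mapsto\mathbb E[\prod_k f_k(X_t)\mid x_s]$ from training pairs $(x_t^i,x_s^i)$, $i=1,\dots,m$.

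Let $\mathcal F$ and $\mathcal G$ be the real RKHSs at $t$ and $s$; their domains and kernels may differ. Write $\phi_i\in\mathcal F$ and $\upsilon_i\in\mathcal G$ for the features of $x_t^i$ and $x_s^i$, and put $\xi_i=\phi_i^{\otimes d}\in\mathcal H=\mathcal F^{\otimes d}$. As in (1), all features have norm at most one. A kernel is *normalized* if its features have norm exactly one.

Define the feature matrices $A=m^{-1/2}(\upsilon_1,\dots,\upsilon_m)$ and $B=m^{-1/2}(\xi_1,\dots,\xi_m)$. For $\lambda>0$, the empirical conditional embedding operator (Song et al., 2009) is

$$\widehat{\mathcal U}=BG=\frac1m\sum_{i=1}^m\xi_i\otimes h_i,\qquad G=(A^*A+\lambda I)^{-1}A^*,\qquad h_i=(AA^*+\lambda I)^{-1}\upsilon_i.\tag{2}$$

We identify Hilbert–Schmidt operators $\mathcal G\to\mathcal H$ with tensors in $\mathcal H\otimes\mathcal G$. Such an operator $\mathcal V$ produces the outgoing message

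$$\mathcal V[f_1,\dots,f_d]=\mathcal V^*(f_1\otimes\cdots\otimes f_d).$$

Besides the Hilbert–Schmidt norm we use the *message norm*

$$\|\mathcal V\|_{\rm msg}=\sup_{\|f_1\|,\dots,\|f_d\|\le1}\|\mathcal V[f_1,\dots,f_d]\|_{\mathcal G}\ \le\ \|\mathcal V\|_{\rm op}\ \le\ \|\mathcal V\|_{HS}.$$

This is the injective tensor norm. It tests only product inputs, which are the inputs BP supplies, and it controls the outgoing message at every point.

## 3 Properties of Low Rank Updates

We call a sample **$(\ell,\epsilon)$-compressible**, for $0<\epsilon\le1$, if there are nonempty index sets $\mathcal I,\mathcal J$ of size at most $\ell$ such that

$$\|(I-Q)\xi_i\|\le\epsilon,\qquad\|(I-P)\upsilon_i\|\le\epsilon\qquad(i=1,\dots,m).\tag{3}$$

Here $Q$ and $P$ are the orthogonal projections onto $\operatorname{span}\{\xi_j:j\in\mathcal I\}$ and $\operatorname{span}\{\upsilon_j:j\in\mathcal J\}$. This is the hypothesis of (1), required only at the training points. With $\widetilde A=PA$, the operator in (1) is

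$$\widetilde{\mathcal U}=QB\widetilde G,\qquad\widetilde G=(\widetilde A^*\widetilde A+\lambda I)^{-1}\widetilde A^*.$$

An update has **width** at most $R$ if

$$\mathcal V[f_1,\dots,f_d]=\sum_{j=1}^R\Big(\prod_{k=1}^d\langle f_k,\psi_{jk}\rangle\Big)g_j\tag{4}$$

for some $\psi_{jk}\in\mathcal F$ and $g_j\in\mathcal G$. Equivalently, $\mathcal V$ has tensor rank at most $R$. The operator $\widetilde{\mathcal U}$ has width at most $\ell$.

Bounded width is what makes an update constant time. If every edge uses an update of width $R$, each computed message is a combination of $R$ fixed functions. We tabulate the inner products of these functions, and of any fixed evidence messages, with the $\psi_{jk}$ of the next edge. After that, (4) costs $O(dR^2)$ regardless of $m$.

Our second-order construction uses a consequence of (3). Let $S_0=\mathbb R$, let $S_k=\operatorname{span}\{\phi_j^{\otimes k}:j\in\mathcal I\}$ for $1\le k\le d$, and let $Q_k$ project onto $S_k$. Since $S_k\subseteq S_{k-1}\otimes\mathcal F$, the projections $\Pi_k=Q_k\otimes I^{\otimes(d-k)}$ on $\mathcal H$ are nested:

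$$I=\Pi_0\succeq\Pi_1\succeq\cdots\succeq\Pi_d=Q.$$

Put $D_k=Q_{k-1}\otimes I-Q_k$. The differences $\Pi_{k-1}-\Pi_k=D_k\otimes I^{\otimes(d-k)}$ are mutually orthogonal projections with sum $I-Q$. If $\|\phi_i\|=1$, tensoring with copies of $\phi_i$ preserves norms, and we obtain the following.

**Property 1.** *If (3) holds and the kernel at $t$ is normalized, then for every $i$,*

$$\|(I-Q_k)\phi_i^{\otimes k}\|\le\epsilon\quad(0\le k\le d),\qquad\sum_{k=1}^d\|D_k\phi_i^{\otimes k}\|^2\le\epsilon^2.$$

Thus the points selected for the $d$th tensor power also serve for every lower power.

## 4 Constant Time Message Updates

We now give the constructions and their guarantees. Proofs are in the Supplement.

### 4.1 Approximating Kernel Matrices

Projection changes $A$ by at most $\epsilon$, but it changes the kernel matrix $A^*A$ by at most $\epsilon^2$. Only the second change is needed to make the matrix inverse cheap. We therefore leave the outer feature matrix unprojected, and set

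$$\mathcal V_1=QB\,(\widetilde A^*\widetilde A+\lambda I)^{-1}A^*.$$

**Theorem 1.** *For every $(\ell,\epsilon)$-compressible sample and every $\lambda>0$,*

$$\|\widehat{\mathcal U}-\widetilde{\mathcal U}\|_{HS}\le\frac\epsilon\lambda\sqrt{1+\frac\lambda4},\qquad\|\widehat{\mathcal U}-\mathcal V_1\|_{HS}\le\frac{\epsilon}{2\sqrt\lambda}\sqrt{1+\frac{\epsilon^2}{\lambda^2}}.$$

*If $\ell\ge2$ and $\epsilon^2\le\lambda$, there are normalized kernels, a sample and index sets satisfying (3) for which $\|\widehat{\mathcal U}-\widetilde{\mathcal U}\|_{HS}\ge\epsilon/(4\lambda)$.*

Both $\widehat{\mathcal U}$ and $\widetilde{\mathcal U}$ have Hilbert–Schmidt norm at most $1/(2\sqrt\lambda)$. Hence (1) improves on the triangle inequality only if $\epsilon<\lambda/2$. In that range the bound for $\mathcal V_1$ is at most $\lambda/2$ times the bound (1).

The operator $\mathcal V_1$ has width at most $\ell$. Its coefficients and tables take $O(m\ell^2)$ operations by the Woodbury identity, and an update takes $O(d\ell^2)$, as for $\widetilde{\mathcal U}$. The one added expense is in reading out beliefs: tabulating the outgoing basis functions at a new point costs $O(m\ell)$.

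### 4.2 Correcting Tensor Features

The projection $Q$ discards $d$ orthogonal components of each $\xi_i$. The $k$th is $D_k\phi_i^{\otimes k}\otimes\phi_i^{\otimes(d-k)}$, and its first factor is already of size at most $\epsilon$. If we keep that factor and approximate the remaining ones, the two errors multiply. This leads to

$$\mathbf P=Q\otimes I+\sum_{k=1}^dD_k\otimes Q_{d-k}\otimes P,\qquad\mathcal V_2=\mathbf P\,\widehat{\mathcal U},\tag{5}$$

where $\mathbf P$ acts on $\mathcal H\otimes\mathcal G$. The range of $D_k$ lies in $S_{k-1}\otimes\mathcal F$. Every tensor in the range of $\mathbf P$ therefore gives an update of the form

$$\sum_{j\in\mathcal I}\Big(\prod_{u=1}^df_u(x_t^j)\Big)g_j+\sum_{k=1}^d\ \sum_{j,j'\in\mathcal I}\ \sum_{b\in\mathcal J}\Big(\prod_{u<k}f_u(x_t^j)\Big)\langle f_k,\psi_{kjj'b}\rangle\Big(\prod_{u>k}f_u(x_t^{j'})\Big)\upsilon_b.\tag{6}$$

In the second sum, the index $j$ is absent when $k=1$ and $j'$ is absent when $k=d$. The width is thus at most

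$$R_2=(d-2)\ell^3+2\ell^2+\ell.$$

**Theorem 2.** *Suppose the kernel at $t$ is normalized. For every $(\ell,\epsilon)$-compressible sample and every $\lambda>0$, the update $\mathcal V_2$ has width at most $R_2$ and*

$$\|\widehat{\mathcal U}-\mathcal V_2\|_{HS}\le\frac{\sqrt2\,\epsilon^2}{\lambda}.$$

The messages produced by (6) lie in the span of $2\ell$ fixed functions. If all edges use this scheme, the products over $u<k$ and $u>k$ cost $O(d\ell^2)$ in total, and each remaining inner product costs $O(\ell)$. An update therefore costs $O(d\ell^4)$, or $O(\ell^3)$ when $d=2$.

The coefficients come from (2) and from entrywise powers of the kernel matrix, so preprocessing is polynomial in $m$, $\ell$ and $d$. It can also be carried out on a random subsample of size $\lceil\epsilon^{-4}\rceil$, which adds at most $\epsilon^2/\lambda$ to the root mean square error (Supplement, Section 2).

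### 4.3 Optimal Approximate Updates

For either norm, let

$$\mathcal E_\bullet(R)=\sup\ \inf_{\operatorname{width}(\mathcal V)\le R}\|\widehat{\mathcal U}-\mathcal V\|_\bullet.$$

The supremum ranges over all pairs of normalized kernels and all $(\ell,\epsilon)$-compressible samples of any size. The infimum allows arbitrary $\psi_{jk}$ and $g_j$ in (4), chosen with full knowledge of the sample. We write $\asymp$ for equality up to absolute constants, which in particular do not depend on $d$.

**Theorem 3.** *Let $d,\ell\ge2$ and $0<\epsilon^2\le\lambda\le1$, and put $\Lambda=\min\{\sqrt{\ell/\lambda},\,1/\lambda\}$.*

*(i) If $3\ell\le R\le\ell(\ell-1)/4$, then*

$$\mathcal E_{HS}(R)\asymp\frac{\epsilon\Lambda}{\sqrt R},\qquad\mathcal E_{\rm msg}(R)\asymp\frac{\epsilon\Lambda}{R}.$$

*(ii) If $R\ge3R_2$, then*

$$\mathcal E_{HS}(R)\asymp\frac{\epsilon^2}{\lambda\sqrt R},\qquad\mathcal E_{\rm msg}(R)\asymp\frac{\epsilon^2}{\lambda R}.$$

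*The upper bounds in (i) hold for all $R\ge3\ell$, and the lower bounds in (ii) hold for all $R\ge1$.*

For $\ell\ge13$ and $\epsilon\le\lambda\le1/\ell$, part (i) at $R=3\ell$ shows that the Hilbert–Schmidt rate $\epsilon/\sqrt\lambda$ of $\mathcal V_1$ is optimal for its width. When $d=2$, the two ranges of $R$ are separated by only a constant factor. When $d\ge3$, the cubic term in $R_2$ is unavoidable.

**Theorem 4.** *Let $d,\ell\ge3$. There is $\delta_{\ell,d}>0$ such that for all $\epsilon,\lambda\in(0,1]$, some $(\ell,\epsilon)$-compressible sample with normalized kernels has the following property. Every update of width at most $(\ell-1)^3/24$ errs by at least $\delta_{\ell,d}\,\epsilon^{3/2}$ on some unit norm incoming messages. So does every update computed by an arithmetic circuit with at most $(\ell-1)^4/6$ gates.*

The RKHSs in this example have dimension at most $\ell$. The circuit acts on message coordinates in fixed orthonormal bases, and its gates are additions, multiplications and arbitrary real constants.

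Fix $d$ and $\lambda\le1$. Theorems 2–4 show that the least width with worst-case error $O(\epsilon^2)$ as $\epsilon\to0$ grows as $\Theta(\ell^{\min\{d,3\}})$.

### 4.4 Computing The Updates

The Hilbert–Schmidt upper bounds in Theorem 3 are attained by random sampling. The message norm upper bounds also use best rank-one tensor approximations, for which we claim no efficient algorithm. In the first-order range there are two polynomial time substitutes. Write $\Gamma=\|G\|_{HS}$. We always have $\Gamma\le1/\lambda$, and $\Gamma\le\Lambda$ under the hypotheses of Theorem 3.

**Proposition 5.** *Suppose (3) holds, and let $N\ge1$.*

*(a) A deterministic polynomial time algorithm finds $\mathcal V$ of width at most $\ell+N$ with*

$$\|\widehat{\mathcal U}-\mathcal V\|_{\rm msg}\le\frac{\epsilon}{\sqrt{2\lambda N}},\qquad\|\widehat{\mathcal U}-\mathcal V\|_{HS}\le\epsilon\Gamma\sqrt{2/N}.$$

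*(b) One can sample in polynomial time an update $\mathcal V$ of width at most $\ell+2N$ such that $\mathbb E\mathcal V=\widehat{\mathcal U}$ and, for any fixed messages of norm at most one,*

$$\mathbb E\,\big\|(\widehat{\mathcal U}-\mathcal V)[f_1,\dots,f_d]\big\|^2\le(\epsilon\Gamma/N)^2.$$

For $\lambda\le1/\ell$, part (a) attains the message norm rate of Theorem 3(i) at $R=3\ell$. Part (b) applies to successive BP sweeps if the updates are drawn independently for each sweep.

## 5 Nyström Methods And Tensor Approximation

The closest results concern $\widetilde{\mathcal U}$. After (1), Multerer et al. (2026, Theorem 4.1) bounded the same Hilbert–Schmidt distance in terms of the trace tolerance of a pivoted Cholesky factorization. El Ahmad et al. (2024) studied this form of operator with randomly sketched subspaces, extending the Nyström analysis of Rudi et al. (2015). Their bound is linear in the two reconstruction errors. It concerns $L_2$ prediction error under distributional assumptions, and we do not claim to improve those learning rates. Grünewälder et al. (2012) obtain sparse conditional embeddings from a regression formulation. Noorshams and Wainwright (2013) give guarantees for continuous state BP when the potentials are known.

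Several of our tools are borrowed.

- Perturbing the kernel matrix in ridge regression, as in $\mathcal V_1$, was analyzed by Cortes et al. (2010).
- The projector (5) has the form of the tangent space projector for tensor trains (Lubich et al., 2015). Its two-factor version is the modified projection of Kulkarni (2003). What makes it apply here is Property 1: one index set supplies all the nested subspaces, for all training points at once.
- The upper bounds in Theorem 3 combine Maurey's sampling argument (Pisier, 1981) with greedy rank-one approximation (de la Vega et al., 2005). Ergür et al. (2022) treat both for symmetric tensors. Composing two such steps is a familiar device in nonlinear approximation (Temlyakov, 2011).
- Proposition 5(a) uses the barrier method of Batson et al. (2012). Spectral norm column selection is well studied (Boutsidis et al., 2014; Epperly, 2026), and we prove the version we need for completeness.
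- Proposition 5(b) is a control variate construction, in the spirit of Oates et al. (2017).

To our knowledge, the second-order guarantee, its width threshold and the matching rates are new.

## 6 Conclusions and Further Work

For normalized kernels, the low rank hypothesis of kernel BP supports constant time updates with error $O(\epsilon^2/\lambda)$. Second order is the best possible at any fixed width, and for fixed degree our construction has the smallest possible order of width in $\ell$.

For $d\ge3$, we have not determined the optimal error at widths between the orders $\ell^2$ and $\ell^3$. In particular, we do not know whether the exponent $3/2$ in Theorem 4 can be attained there. It is also open whether all the message norm bounds of Theorem 3 can be reached in polynomial time. We have not evaluated the updates experimentally, and we do not address the convergence of loopy kernel BP.

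---

# Supplementary Material

Section 1 proves Theorem 1, and Section 2 proves Theorem 2. Sections 3 and 4 give the upper and lower bounds of Theorem 3. Section 5 proves Theorem 4, and Section 6 proves Proposition 5.

## 1 Error Incurred by Approximating the Kernel Matrix

By the norm bound on the features and (3),

$$\|A\|_{HS},\ \|B\|_{HS}\le1,\qquad\|(I-P)A\|_{HS},\ \|(I-Q)B\|_{HS}\le\epsilon.$$

The singular values of $G$ have the form $\sigma/(\sigma^2+\lambda)$, and the columns of $G^*=A(A^*A+\lambda I)^{-1}$ are $h_i/\sqrt m$. Hence

$$\|G\|_{\rm op}\le\frac1{2\sqrt\lambda},\qquad\Gamma^2=\frac1m\sum_i\|h_i\|^2\le\frac1{\lambda^2},\qquad\frac1m\sum_i\|(I-P)h_i\|^2\le\frac{\epsilon^2}{\lambda^2}.\tag{7}$$

Since $PG^*$ has rank at most $\ell$, we also have $\Gamma^2\le\ell/(4\lambda)+\epsilon^2/\lambda^2$. Thus $\Gamma\le\Lambda$ when $\ell\ge2$ and $\epsilon^2\le\lambda$.

For any bounded $G':\mathcal G\to\mathbb R^m$, write $\widehat{\mathcal U}-QBG'=(I-Q)BG+QB(G-G')$. The two terms have orthogonal ranges, so

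$$\|\widehat{\mathcal U}-QBG'\|_{HS}^2\le\frac{\epsilon^2}{4\lambda}+\|G-G'\|_{\rm op}^2.\tag{8}$$

**The operator $\widetilde{\mathcal U}$.** Let $J=\begin{pmatrix}0&A^*\\A&0\end{pmatrix}$, and define $\widetilde J$ likewise from $\widetilde A$. Then $G$ is the upper right block of

$$J(J^2+\lambda I)^{-1}=\tfrac12\big[(J+\mathrm i\sqrt\lambda I)^{-1}+(J-\mathrm i\sqrt\lambda I)^{-1}\big],$$

and the same holds for $\widetilde G$ and $\widetilde J$. Both $J$ and $\widetilde J$ are self-adjoint, so each resolvent has norm at most $\lambda^{-1/2}$. The resolvent identity gives $\|G-\widetilde G\|_{\rm op}\le\|J-\widetilde J\|_{\rm op}/\lambda\le\epsilon/\lambda$. Now apply (8).

**The operator $\mathcal V_1$.** Here $G'=(\widetilde A^*\widetilde A+\lambda I)^{-1}A^*$, and

$$G'-G=(\widetilde A^*\widetilde A+\lambda I)^{-1}\,A^*(I-P)A\,G.$$

This has norm at most $\epsilon^2/(2\lambda^{3/2})$. Apply (8) again.

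**The example.** Any finite family of unit vectors defines a normalized kernel on a finite domain, whose RKHS is the span of the family. We specify all our examples in this way. The domain then consists of the training points, so (3) holds on the whole domain.

Take $m=3$, orthonormal vectors $w_0,w_1$, and

$$\upsilon_1=w_0,\qquad\upsilon_{2},\upsilon_3=\sqrt{1-\epsilon^2}\,w_0\pm\epsilon w_1.$$

Take unit vectors $\phi_1=\phi_2\perp\phi_3$. Then (3) holds with $\mathcal I=\{2,3\}$ and $\mathcal J=\{1\}$. We have $\widetilde{\mathcal U}w_1=0$. Since $AA^*w_1=\frac23\epsilon^2w_1$,

$$\|\widehat{\mathcal U}w_1\|=\frac{\epsilon\|\xi_2-\xi_3\|}{2\epsilon^2+3\lambda}\ge\frac{\sqrt2\,\epsilon}{5\lambda}\ge\frac\epsilon{4\lambda}.\qquad\blacksquare$$

## 2 Error of the Second-Order Update

The summands in (5) are orthogonal projections. Their ranges lie in the mutually orthogonal ranges of $\Pi_d\otimes I$ and $(\Pi_{k-1}-\Pi_k)\otimes I$. Hence $\mathbf P$ is an orthogonal projection, and

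$$I-\mathbf P=\sum_{k=1}^dD_k\otimes(I-Q_{d-k}\otimes P)$$

is again a sum of mutually orthogonal projections. For $T_i=\xi_i\otimes h_i$, it follows that

$$\|(I-\mathbf P)T_i\|^2=\sum_{k=1}^d\|D_k\phi_i^{\otimes k}\|^2\Big(\|h_i\|^2-\|Q_{d-k}\phi_i^{\otimes(d-k)}\|^2\,\|Ph_i\|^2\Big).$$

By the first part of Property 1, $\|Q_{d-k}\phi_i^{\otimes(d-k)}\|^2\ge1-\epsilon^2$. Each bracket is therefore at most $\|(I-P)h_i\|^2+\epsilon^2\|h_i\|^2$. The second part of Property 1 and (7) now give

$$\frac1m\sum_i\|(I-\mathbf P)T_i\|^2\le\epsilon^2\Big(\frac{\epsilon^2}{\lambda^2}+\frac{\epsilon^2}{\lambda^2}\Big)=\frac{2\epsilon^4}{\lambda^2}.\tag{9}$$

Since $\widehat{\mathcal U}-\mathcal V_2=\frac1m\sum_i(I-\mathbf P)T_i$, Jensen's inequality proves the error bound. The width was counted in (6). $\blacksquare$

**Subsampling.** Draw $m'$ training pairs independently and uniformly. Let $\widehat{\mathcal U}'$ be their embedding operator and $C'$ the mean of their operators $\upsilon_i\otimes\upsilon_i$. Put $Z_i=(\xi_i-\widehat{\mathcal U}\upsilon_i)\otimes\upsilon_i$, and let $\overline Z$ be its mean over the draws. Then

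$$\widehat{\mathcal U}'-\widehat{\mathcal U}=(\overline Z-\lambda\widehat{\mathcal U})(C'+\lambda I)^{-1}.$$

Over the full sample, $Z_i$ has mean $\lambda\widehat{\mathcal U}$. Its mean squared norm is at most

$$\|B-\widehat{\mathcal U}A\|_{HS}^2=\|\lambda B(A^*A+\lambda I)^{-1}\|_{HS}^2\le1.$$

Thus $\mathbb E\|\widehat{\mathcal U}'-\widehat{\mathcal U}\|_{HS}^2\le1/(\lambda^2m')$. The proof of (9) applies to the subsample with the original $\mathbf P$. Taking $m'=\lceil\epsilon^{-4}\rceil$ gives the claim in Section 4.2 of the main text.

## 3 Upper Bounds at a Given Width

**Lemma 6.** *If $E$ has finite width and $N\ge1$, there is $E'$ of width at most $N$ with $\|E-E'\|_{\rm msg}\le\|E\|_{HS}/\sqrt N$.*

*Proof.* Start from $E_0=E$. Choose a unit product tensor $Y_n$ with $\langle E_n,Y_n\rangle=\|E_n\|_{\rm msg}$. It exists because $E_n$ lies in a tensor product of finite dimensional spaces. Set $E_{n+1}=E_n-\langle E_n,Y_n\rangle Y_n$, so that

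$$\|E_{n+1}\|_{HS}^2=\|E_n\|_{HS}^2-\|E_n\|_{\rm msg}^2.$$

Some $n<N$ then satisfies $\|E_n\|_{\rm msg}^2\le\|E\|_{HS}^2/N$. Take $E'=E-E_n$. $\blacksquare$

**Lemma 7.** *Let $\mathbf P_0$ be an orthogonal projection on $\mathcal H\otimes\mathcal G$ whose range consists of tensors of width at most $R_0$, where $R_0\ge2$. Suppose $\frac1m\sum_i\|(I-\mathbf P_0)T_i\|^2\le\nu^2$. For every $R\ge3R_0$, width $R$ suffices for Hilbert–Schmidt error $2\nu/\sqrt R$, and it suffices for message norm error $4\nu/R$.*

*Proof.* Let $N=\lfloor(R-R_0)/2\rfloor$, which is at least $R/4$. Let $\overline T$ be the mean of $N$ independent uniform draws from the $T_i$, and put

$$\mathcal V=\mathbf P_0(\widehat{\mathcal U}-\overline T)+\overline T.$$

This has width at most $R_0+N$. The error $(I-\mathbf P_0)(\widehat{\mathcal U}-\overline T)$ is a mean of $N$ independent centered terms, and its expected squared norm is at most $\nu^2/N$. Fix a draw with error at most $\nu/\sqrt N$. Lemma 6 applied to this error gives message norm error $\nu/N$ at width $R_0+2N\le R$. $\blacksquare$

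For Theorem 3(i), take $\mathbf P_0=Q\otimes I$, $R_0=\ell$ and $\nu=\epsilon\Gamma\le\epsilon\Lambda$. For Theorem 3(ii), take $\mathbf P_0=\mathbf P$, $R_0=R_2$ and, by (9), $\nu=\sqrt2\,\epsilon^2/\lambda$.

## 4 Lower Bounds at a Given Width

One family of samples gives both lower bounds. Fix integers $p\ge1$ and $1\le q\le\ell$, and a number $0<\tau\le1$. Set $\eta=\epsilon/(2\sqrt d)$ and $\alpha=\sqrt{1-\eta^2}$. Take orthonormal systems $\{c_a,e_{ab}:1\le a\le q,\ 1\le b\le p\}$ and $\{w_0,\dots,w_p\}$. The $m=2pq$ training pairs are

$$\phi_{ab\sigma}=\alpha c_a+\sigma\eta e_{ab},\qquad\upsilon_{ab\sigma}=\sqrt{1-\tau^2}\,w_0+\sigma\tau w_b,\qquad\sigma=\pm1.$$

Two features $\phi$ with the same index $a$ have inner product at least $1-2\eta^2>0$. The squared distance between their tensor powers is at most

$$2\big(1-(1-2\eta^2)^d\big)\le4d\eta^2=\epsilon^2.$$

Selecting one point for each $a$ therefore gives the first condition in (3).

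For $b\ge1$, $w_b$ is an eigenvector of $AA^*$ with eigenvalue $\tau^2/p$. Hence

$$\langle h_{ab'\sigma},w_b\rangle=\sigma\theta\,\mathbf 1\{b=b'\},\qquad\theta=\frac\tau{\lambda+\tau^2/p}.\tag{10}$$

**Lemma 8.** *If $pq\ge2R$, every $\mathcal V$ of width at most $R$ satisfies $\|\widehat{\mathcal U}-\mathcal V\|_{\rm msg}\ge\theta\epsilon/(18pq)$.*

*Proof.* We construct two inputs that $\mathcal V$ cannot distinguish. Write $\mathcal V$ as in (4). For $k<d$, let $O_k$ project onto the subspace of $\operatorname{span}\{e_{ab}\}$ orthogonal to $\psi_{1k},\dots,\psi_{Rk}$. Its trace is at least $pq-R\ge pq/2$. By averaging, some pair $(a,b)$ satisfies

$$\sum_{k<d}\langle e_{ab},O_ke_{ab}\rangle\ge\frac{d-1}2.$$

Define

$$f_k=c_a+\frac{O_ke_{ab}}{\sqrt{d-1}}\quad(k<d),\qquad f_d=c_a.$$

Then $\mathcal V[f_1,\dots,f_d]=\mathcal V[c_a,\dots,c_a]$, and

$$\prod_k\|f_k\|\le\Big(1+\frac1{d-1}\Big)^{(d-1)/2}\le\sqrt{\mathrm e}.$$

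The numbers $\gamma_k=\langle f_k,e_{ab}\rangle$, $k<d$, are nonnegative and sum to at least $\sqrt{d-1}/2$.

By (10), the two signs cancel in $\langle\widehat{\mathcal U}[c_a,\dots,c_a],w_b\rangle$, which is therefore zero. For the other input, $f_d$ removes all points with a different first index, and (10) removes those with a different second index. This leaves

$$\langle\widehat{\mathcal U}[f_1,\dots,f_d],w_b\rangle=\frac{\theta\alpha}{2pq}\Big(\prod_{k<d}(\alpha+\eta\gamma_k)-\prod_{k<d}(\alpha-\eta\gamma_k)\Big)\ge\frac{\theta\alpha^{d-1}\eta}{pq}\sum_{k<d}\gamma_k.$$

The inequality holds because even powers of $\eta$ cancel and odd powers have nonnegative coefficients. Now $\alpha^{d-1}\ge1-d\eta^2/2\ge7/8$ and $\eta\sqrt{d-1}\ge\epsilon/(2\sqrt2)$. Comparing the two inputs gives

$$(1+\sqrt{\mathrm e})\,\|\widehat{\mathcal U}-\mathcal V\|_{\rm msg}\ge\frac{7\,\theta\epsilon}{32\sqrt2\,pq},$$

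which implies the claim. $\blacksquare$

**First-order range.** Let $\ell\le R\le\ell(\ell-1)/2$. Choose

$$p=\ell-1,\qquad q=\lceil2R/p\rceil\le\ell,\qquad\tau^2=\min\{p\lambda,1\}.$$

The $\upsilon$ span at most $\ell$ dimensions, so the second condition in (3) holds with zero residual. Also $2R\le pq\le3R$ and $\theta\ge\tau/(2\lambda)\ge\Lambda/(2\sqrt2)$. Lemma 8 gives

$$\mathcal E_{\rm msg}(R)\ge\frac{\epsilon\Lambda}{153R}.\tag{11}$$

**Second-order range.** For any $R\ge1$, choose $q=1$, $p=2R$ and $\tau=\epsilon/2$. All the $\upsilon$ lie within $\epsilon$ of one another, so (3) holds. Since $\epsilon^2\le\lambda$, we have $\tau^2/p\le\lambda/8$ and $\theta\ge4\epsilon/(9\lambda)$. Lemma 8 gives

$$\mathcal E_{\rm msg}(R)\ge\frac{\epsilon^2}{81\lambda R}.\tag{12}$$

**Hilbert–Schmidt norm.** Lemma 6, applied to $\widehat{\mathcal U}-\mathcal V$ with $N=R$, shows that $\mathcal E_{HS}(R)\ge\sqrt R\,\mathcal E_{\rm msg}(2R)$. Using (11) and (12) at width $2R$ completes the proof of Theorem 3. $\blacksquare$

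## 5 The Cost of Second-Order Accuracy

Let $p=\ell-1\ge2$. Give $\mathcal F$ the orthonormal basis $c,e_1,\dots,e_p$ and $\mathcal G$ the orthonormal basis $w_1,\dots,w_p$. To any update rule $\mathcal V$, multilinear or not, associate the table

$$\mathsf T(\mathcal V)_{ijkb}=\langle\mathcal V[e_i,e_j,e_k,c,\dots,c],w_b\rangle,\qquad\mathsf T(\mathcal V)\in(\mathbb R^p)^{\otimes4}.$$

**A table that small updates cannot approach.** Let $\mathcal C$ be the closure of the set of real multiples of tables of the updates allowed in Theorem 4. The table of a width $R$ update is a polynomial function of $4pR\le p^4/6$ parameters. For circuits there are finitely many wiring diagrams, and for each the table is a polynomial function of at most $p^4/6$ constants.

Polynomial images, finite unions and closures preserve semialgebraic sets and do not increase their dimension (Bochnak et al., 1998, Chapter 2). So $\mathcal C$ is a closed semialgebraic cone with

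$$\dim\mathcal C\le\frac{p^4}6+1<p\binom{p+2}3=\dim\big(\operatorname{Sym}^3(\mathbb R^p)\otimes\mathbb R^p\big).$$

In particular, it contains no nonempty open subset of $\operatorname{Sym}^3(\mathbb R^p)\otimes\mathbb R^p$.

The convex hull of $\{z^{\otimes3}:\|z\|=1\}$ is centrally symmetric and spans $\operatorname{Sym}^3(\mathbb R^p)$, so it has nonempty interior there. Hence some $\sum_bY_b\otimes w_b$, with every $Y_b$ in this hull, lies outside $\mathcal C$. Since $\mathcal C$ is closed, we may approximate the convex weights by rationals. This gives unit vectors $z_{br}\in\operatorname{span}\{e_j\}$ with

$$Z=\frac1n\sum_{b=1}^p\sum_{r=1}^nz_{br}^{\otimes3}\otimes w_b\notin\mathcal C.$$

By repeating the lists many times and then altering $p+1$ entries, we may also assume that the $z_{1r}$ include $e_1,\dots,e_p,-e_1$. Let $\delta>0$ be the distance from $Z$ to $\mathcal C$ in the maximum entry norm. It depends only on $p$.

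**A compressible sample with this table.** The $\ell$ points $e_1,\dots,e_p,-e_1$ affinely span $\mathbb R^p$. There is thus $\kappa\ge2$, depending only on $p$, such that every unit vector is an affine combination of them with absolute coefficients summing to at most $\kappa-1$. Put $\eta^2=\epsilon/(d\kappa)$ and $\alpha^2=1-\eta^2$, and take the sample

$$\phi_{br}=\alpha c+\eta z_{br},\qquad\upsilon_{br}=w_b.$$

Expand $(\alpha c+\eta z)^{\otimes d}$ according to which factors contain $z$. The terms are orthogonal. Those with at most one factor $z$ sum to an affine function of $z$. The squared norm of the rest is the probability that a $\mathrm{Binomial}(d,\eta^2)$ variable is at least two, which is at most $(d\eta^2)^2$.

Subtract from $\xi_{br}$ the corresponding affine combination of the $\ell$ selected tensor features. The affine part cancels, leaving a residual of norm at most $\kappa d\eta^2=\epsilon$. The $\upsilon_{br}$ span only $p$ dimensions. The sample is therefore $(\ell,\epsilon)$-compressible.

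Finally, $h_{br}=w_b/(\lambda+1/p)$ and $m=pn$, so

$$\mathsf T(\widehat{\mathcal U})=\frac{\eta^3\alpha^{d-3}}{1+p\lambda}\,Z.$$

We have $\alpha^{d-3}\ge1-d\eta^2/2\ge1/2$ and $1+p\lambda\le\ell$. As $\mathcal C$ is a cone, every allowed update misses some entry of this table by at least

$$\frac{\delta\eta^3}{2\ell}=\frac{\delta}{2\ell(d\kappa)^{3/2}}\,\epsilon^{3/2}.$$

The inputs defining that entry have unit norm. $\blacksquare$

## 6 Polynomial Time Constructions

**Deterministic selection.** For a positive semidefinite matrix $K$ with $K_{ii}>0$, write $K/i=K-K_{\cdot i}K_{i\cdot}/K_{ii}$ for the result of a Cholesky pivot. For $\omega\ge0$ with $\omega\|K\|_{\rm op}<1$, put $M_\omega(K)=K(I-\omega K)^{-1}$. This matrix has the same null space as $K$, and

$$M_\omega(K/i)=M_\omega(K)/i.\tag{13}$$

To see (13), first suppose $K$ is invertible. Then $K/i$ is obtained by deleting row and column $i$ from $K^{-1}$, inverting, and padding with zeros. Since $M_\omega(K)^{-1}=K^{-1}-\omega I$, the two sides agree. The general case follows by continuity.

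Start with $K_0=B^*(I-Q)B$, whose trace is at most $\epsilon^2$, and put $\Delta=1/(2\epsilon^2)$. We choose pivots so that

$$n\Delta\|K_n\|_{\rm op}<1,\qquad\operatorname{tr}M_{n\Delta}(K_n)\le\epsilon^2.\tag{14}$$

This holds at $n=0$. Suppose it holds at step $n$, and stop if $K_n=0$. Let $M=M_{n\Delta}(K_n)$. Since $\Delta\|M\|_{\rm op}\le1/2$, the matrix

$$I-(n+1)\Delta K_n=(I-n\Delta K_n)(I-\Delta M)$$

is positive definite. Thus $M'=M_{(n+1)\Delta}(K_n)=M(I-\Delta M)^{-1}$ is defined, and $M\preceq M'\preceq2M$. It follows that

$$\operatorname{tr}M'-\operatorname{tr}M=\Delta\operatorname{tr}(MM')\le\Delta\operatorname{tr}(M'^2).$$

Among indices with $M'_{ii}>0$, choose one maximizing $(M'^2)_{ii}/M'_{ii}$. This ratio is at least $\operatorname{tr}(M'^2)/\operatorname{tr}M'\ge\Delta\operatorname{tr}(M'^2)$. It is also exactly the amount by which pivoting on $i$ lowers the trace of $M'$. By (13), $K_{n+1}=K_n/i\preceq K_n$ satisfies (14).

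Add the at most $N$ pivots to $\mathcal I$, and let $Q'$ be the enlarged projection. The final matrix is $B^*(I-Q')B$, so (14) gives $\|(I-Q')B\|_{\rm op}\le\epsilon\sqrt{2/N}$. The update $\mathcal V=Q'\widehat{\mathcal U}$ has error $(I-Q')BG$. Both bounds in Proposition 5(a) now follow from (7).

**Randomized selection.** We may assume $\Gamma>0$. Draw $i_1,\dots,i_N$ independently with probabilities $\|h_i\|^2/(m\Gamma^2)$. Let $Q^{(n)}$ project onto the span of $S_d$ and $\xi_{i_1},\dots,\xi_{i_n}$. The vectors

$$\rho_n=(I-Q^{(n)})\xi_{i_{n+1}},\qquad0\le n<N,$$

are orthogonal and have norm at most $\epsilon$. For $F=f_1\otimes\cdots\otimes f_d$, Bessel's inequality gives $\sum_n\langle F,\rho_n\rangle^2\le\epsilon^2$.

Independently, draw $n$ uniformly from $\{0,\dots,N-1\}$ and $j_1,\dots,j_N$ uniformly from $\{1,\dots,m\}$. Set

$$\mathcal V=Q^{(n)}\widehat{\mathcal U}+\frac1N\sum_{r=1}^N\big((I-Q^{(n)})\xi_{j_r}\big)\otimes h_{j_r}.$$

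Its range lies in the span of at most $\ell+2N$ tensor features, which bounds its width. Conditionally on $n,i_1,\dots,i_n$, it has mean $\widehat{\mathcal U}$, and the variance of $\mathcal V^*F$ is at most

$$\frac1{Nm}\sum_i\langle F,(I-Q^{(n)})\xi_i\rangle^2\|h_i\|^2=\frac{\Gamma^2}N\,\mathbb E\big[\langle F,\rho_n\rangle^2\,\big|\,n,i_1,\dots,i_n\big].$$

Taking expectations, including over $n$, gives the bound $\epsilon^2\Gamma^2/N^2$ of Proposition 5(b). $\blacksquare$
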